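# One Polynomial-Time $\ell_2$ Attack for All Likelihood-Based Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Small perturbations can destroy the likelihood scores of flow-based generative models. Defenses are evaluated by running efficient attacks, so a model might look robust only because its adversarial examples are hard to find. We show that little can be gained this way against $\ell_2$ perturbations that lower the likelihood. Let the data have a density of finite entropy on a ball of radius $M$ in $\mathbb R^n$, and let $1/M\le\epsilon\le M$. Let $G(\epsilon)$ be the least amount by which any model's negative log-likelihood exceeds the data entropy under an *unbounded* adversary of radius $\epsilon$. We give one attack, using $\mathrm{poly}(n,M)$ likelihood evaluations and no other knowledge of the model or the data distribution, under which every normalized model has excess at least
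$$\max\{\tfrac45G(\epsilon),\ \tfrac12G(2\epsilon)\}-O(\log nM).$$
Up to the same additive error, the attack also attains the best possible bound in terms of the data entropy alone. This follows from an algorithmic Brunn–Minkowski inequality for the Euclidean ball and an arbitrary bounded set given by a membership oracle. The attack descends the expected time for which a random walk keeps a high likelihood.

## 1 Introduction

Normalizing flows such as RealNVP (Dinh et al., 2017) and GLOW (Kingma and Dhariwal, 2018) report an exact likelihood for every input, which makes them natural tools for anomaly detection. Pope, Balaji and Feizi (2019) found that these likelihoods collapse under small adversarial perturbations. They observed that adversarial training reduces the damage at some cost in clean likelihood, and they derived such a trade-off for spherical Gaussian models.

Their work raises the question of whether the trade-off binds arbitrary models facing realistic attackers. Isoperimetry shows that harmful perturbations exist, but it does not find them. A deep model can have misleading gradients, be flat near the data, or contain cryptographic components. In classification such effects matter: masked gradients have misled many evaluations (Athalye et al., 2018), and on some tasks computational hardness provably yields robustness that is otherwise absent (Garg et al., 2020).

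In this paper, we show that likelihood models have very little room to exploit these effects. Throughout, perturbations are bounded in $\ell_2$ norm, the data have bounded support and finite entropy, and bounds hold up to a logarithmic additive error. For comparison, log-likelihoods are typically of order $n$. The only assumption on the model is that it integrates to one.

First, we compare efficient and unbounded adversaries on each data distribution separately. A single black-box attack enforces four fifths of the price that the best model pays against an unbounded adversary. Where that price grows linearly with the radius, it enforces all of it. The proof shows that if the attack fails against a model, then an explicit blurred version of that model is robust against every attack.

Next, we ask how well the attack does when only the entropy of the data is known. It matches the Brunn–Minkowski inequality, with the sharp leading constant. The underlying algorithm needs only the accept/reject decisions of a detector.

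Our contributions, in the setting above, are the following:

- A polynomial-time attack that attains at least $4/5$ of the minimax price of robustness, for every model and every data distribution (Theorem 3.1).
- An algorithmic Brunn–Minkowski inequality for bounded sets, with no convexity or smoothness assumption (Theorem 3.2).
- A sharp trade-off between accuracy and sensitivity to this attack (Theorem 3.3).

## 2 Background

### 2.1 Flow-based generative models

A flow pushes a Gaussian density through an invertible map, and the change-of-variables formula evaluates the resulting density. We use nothing else about flows. A *model* is any Borel probability density $q$ on $\mathbb R^n$, accessed by evaluating it at points of our choice. Its negative log-likelihood (NLL) is $u_q=-\log q$, measured in nats.

Fix integers $n,M\ge2$ and a radius $\epsilon\in[1/M,M]$, and put $Q=nM$. All norms of vectors are Euclidean. We write $B(\rho)$ for the closed ball of radius $\rho$ about the origin and $\omega=\mathrm{vol}\,B(1)$. The *volume radius* of a set $S$ is $\mathrm{rad}(S)=(\mathrm{vol}(S)/\omega)^{1/n}$.

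A *data distribution* is a law $P$ on $B(M)$ that has a density and finite differential entropy $h(P)$. Algorithms perform real arithmetic and draw standard random variables at unit cost. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants, and "polynomial" means at most $Q^C$.

### 2.2 Adversarial attacks and robustness

For $X\sim P$, the natural and adversarial NLL of a model are
$$L_{\rm nat}(q)=\mathbb E\,u_q(X),\qquad L^r_{\rm adv}(q)=\mathbb E\sup_{\|\delta\|\le r}u_q(X+\delta).$$
The minimum of the first over all models is $h(P)$. The second is the objective of adversarial training (Madry et al., 2018). We define the *price of robustness* as
$$G(r)=\inf_q L^r_{\rm adv}(q)-h(P).$$
Neither the model nor the adversary is computationally restricted in this definition.

An *attack* is a randomized algorithm that receives $X$, queries $q$, and returns $Y$ with $\|Y-X\|\le\epsilon$. We write $L_{\rm att}(q)=\mathbb E\,u_q(Y)$. Since $L_{\rm att}\le L^\epsilon_{\rm adv}$, no attack can force an excess larger than $G(\epsilon)$ on all models.

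### 2.3 Robustness of generative models and provable attacks

Pope et al. (2019) compute optimal $\ell_2$ attacks on Gaussian models and study deep flows experimentally under $\ell_\infty$ attacks. Condessa and Kolter (2020) train variational auto-encoders with certified likelihood bounds. Neither work gives an attack with a guarantee for general models.

For classifiers, Shafahi et al. (2019) deduce the existence of adversarial examples from isoperimetry. The closest algorithmic results concern *computational concentration of measure*. Mahloujifar and Mahmoody (2019) and Etesami et al. (2020) treat product measures and sequentially samplable processes in Hamming distance. Beigi et al. (2025) treat the Gaussian measure in $\ell_2$. Those algorithms know, or can sample from, the distribution of their input. Ours sees one point from an unknown distribution.

Chistyakova and Pautov (2026) prove convergence of a black-box attack, assuming that an attack on a surrogate succeeds in every round. Georgiev et al. (2021) use Brownian hitting probabilities to measure the geometry of decision boundaries.

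Our proofs borrow several ideas. Changing volume by a flow of prescribed divergence is the method of Dacorogna and Moser (1990). Lemma A.5 is the comparison argument of Talenti (1976). Lemma A.6 adapts the Jacobian estimate in the Alexandrov–Bakelman–Pucci proof of isoperimetry (Cabré, 2008). Certifying a model by a Gaussian change of measure is the principle of randomized smoothing (Cohen et al., 2019).

## 3 Adversarial robustness of general likelihood models

### 3.1 Adversarial attacks

Let $\gamma_t$ be the density of $\mathcal N(0,tI)$. To each model $q$ we associate the *blurred model*
$$\tilde q=\frac12\int_0^\infty (q*\gamma_t)\,\frac{dt}{(1+t)^2}+\frac12\,\frac{\mathbf 1_{B(3M)}}{\mathrm{vol}\,B(3M)}.$$
It is a probability density, and it depends on neither $P$ nor $\epsilon$.

**Theorem 3.1.** *There is an attack, depending only on $n$, $M$ and $\epsilon\in[1/M,M]$, that uses at most $Q^C$ queries and operations and has the following property. For every model $q$, every data distribution $P$ on $B(M)$, and every $r\in[1/M,2M]$,*
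$$L_{\rm att}(q)-h(P)\ \ge\ \frac{4\epsilon^2}{4\epsilon^2+r^2}\Big(L^r_{\rm adv}(\tilde q)-h(P)\Big)-C\log Q. \tag{1}$$
*In particular,*
$$\max\{\tfrac45G(\epsilon),\tfrac12G(2\epsilon)\}-C\log Q\ \le\ \inf_qL_{\rm att}(q)-h(P)\ \le\ G(\epsilon). \tag{2}$$

The attack is described in Section 4, and all proofs are in the appendix.

One cannot replace $\tilde q$ by $q$ in (1). Setting $q$ to zero on a randomly shifted countable dense set makes $L^r_{\rm adv}(q)$ infinite, while almost surely changing no query answer.

#### 3.1.1 Special case: $r=\epsilon$

Here (1) reads
$$L^\epsilon_{\rm adv}(\tilde q)-h(P)\le\tfrac54\big(L_{\rm att}(q)-h(P)\big)+O(\log Q).$$
Thus a model that withstands this one attack yields a model that withstands all attacks, with an excess larger by a quarter.

#### 3.1.2 Special case: $r=2\epsilon$

Suppose that the price is nearly linear, meaning $G(2\epsilon)\ge(2-o(1))G(\epsilon)$, and that $G(\epsilon)/\log Q\to\infty$. Then the two sides of (2) agree up to a factor $1-o(1)$. In this regime, restricting the adversary to polynomial time gives the best defense no advantage to leading order.

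### 3.2 Attacks on anomaly detectors

A detector accepts the inputs in some set $A$, such as a likelihood superlevel set. If every point within distance $\epsilon$ of a nonempty set $F$ is accepted, the Brunn–Minkowski inequality (see Gardner, 2002) gives
$$\mathrm{rad}(F)+\epsilon\le\mathrm{rad}(A).$$
Almost the same conclusion holds if we assume only that one efficient algorithm fails to find a rejected point.

**Theorem 3.2.** *There is a randomized algorithm* EXIT, *using at most $Q^C$ membership queries and operations, with the following property. Let $A\subseteq B(3M)$ be a Borel set and let $\epsilon\in[1/M,M]$. Let $F$ be the set of $x\in B(M)$ for which, with probability at least $1/2$,* EXIT$(A,x)$ *fails to return a point $y\notin A$ with $\|y-x\|\le\epsilon$. Then either $\mathrm{vol}(F)=0$ or*
$$\mathrm{rad}(F)+\epsilon\le Q^{C/n}\,\mathrm{rad}(A).$$

The factor $Q^{C/n}$ is $1+O(\log n/n)$ when $M$ is polynomial in $n$. Outside $F$, repetition makes the failure probability exponentially small.

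### 3.3 Trade-off between robustness and accuracy

**Theorem 3.3.** *For every model $q$, every data distribution $P$ on $B(M)$, and every $\epsilon\in[1/M,M]$, the attack of Theorem 3.1 satisfies*
$$L_{\rm att}(q)\ \ge\ n\log\Big(e^{h(P)/n}+\epsilon\,\omega^{1/n}\Big)-C\log Q.$$

When $L_{\rm nat}(q)$ is finite, we can split the excess into the two quantities that Pope et al. compare. The loss of accuracy is $L_{\rm nat}(q)-h(P)=\mathrm{KL}(P\|q)$. The sensitivity is $L_{\rm sen}(q)=L_{\rm att}(q)-L_{\rm nat}(q)$. With $\rho_P=(e^{h(P)}/\omega)^{1/n}$, Theorems 3.1 and 3.3 give
$$\mathrm{KL}(P\|q)+L_{\rm sen}(q)\ \ge\ \max\Big\{\tfrac45G(\epsilon),\ \tfrac12G(2\epsilon),\ n\log\Big(1+\frac{\epsilon}{\rho_P}\Big)\Big\}-C\log Q. \tag{3}$$
This holds for every architecture and training procedure, including hybrid adversarial training. If the entropy per coordinate is bounded above and $\epsilon$ is a constant multiple of $\sqrt n$, then the last term in the maximum is $\Omega(n)$.

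#### 3.3.1 Special case: spherical data

Let $P$ be uniform on $B(\rho)$ and let $q$ be uniform on $B(\rho+\epsilon)$. Under any attack, the left side of (3) equals $n\log(1+\epsilon/\rho)$. So, apart from the logarithmic term, Theorem 3.3 cannot be improved even by an unbounded adversary.

Random noise falls well short of this bound for small $\epsilon$. In high dimension it moves a typical point only to radius about $\sqrt{\rho^2+\epsilon^2}$.

## 4 Construction of the attack

**Parameters.** Put
$$\bar T=400M^2,\qquad K=\lceil3n\log Q\rceil,\qquad t_*=\frac1{4KM^2}.$$
Let $\eta=Q^{-c_1}$, $s=Q^{-c_2}$, $\alpha=Q^{-c_3}$ and $\kappa=Q^{-c_4}$. Here $c_1<c_2<c_3<c_4$ are absolute positive integers, each sufficiently large given the previous ones. Every condition that we impose on one of these four parameters is an upper bound, inverse polynomial in $Q$, involving only the earlier ones. Finally, put
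$$\Lambda=3\bar Ts^{-3/2},\qquad \xi=\frac{\eta^2}{n^3\Lambda},\qquad J=\frac{M^2}{\alpha t_*}.$$

**Survival time.** Fix a Borel set $A\subseteq B(3M)$, and let $W$ be a standard Brownian motion in $\mathbb R^n$. Let $\tau_0=s$, and let the gaps $\tau_i-\tau_{i-1}$ be exponential with mean $s$, independent of each other and of $W$. For a starting point $y$, define
$$N=\min\{i\ge1: y+W_{\tau_i}\notin A\},\qquad T(y)=s\,\mathbb E N.$$
The variable $N$ can be simulated exactly with $N$ membership queries.

Call $y$ *safe* if $\Pr(y+W_s\notin A)\le\eta s/\bar T$. To *probe* $y$ is to query polynomially many independent copies of $y+W_s$. At an unsafe point, a probe is very likely to find a nearby point outside $A$.

At a safe point, we will see that $\Delta T\approx-2$, whatever the shape of $A$. Moving down the gradient of $T$ therefore expands volume at a fixed rate. Since $A$ has finite volume, few starting points can do so for long.

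**The algorithm** EXIT$(A,x)$. All derivatives of $T$ are estimated by Monte Carlo to accuracy $\kappa$.

1. *Free descent.* Set $y_0=x$. For $0\le j<J$, let $\hat g_j$ be an estimate of $\nabla T(y_j)$, draw $U_j$ uniformly from $B(1)$, and set
$$y_{j+1}=y_j-\alpha\hat g_j+\alpha^2U_j.$$

2. *Anchored descent.* For $0\le i\le2/\eta$, let
$$f_i(z)=\tfrac12\|z-x\|^2+\tfrac12\,n\,i\eta\,T(z).$$
Set $z_0=x$. For $i\ge1$, use local search from $z_{i-1}$ to find $z_i$ with $f_i(z_i)\le f_i(z_{i-1})$ and
$$\|\nabla f_i(z_i)\|\le\xi,\qquad\nabla^2f_i(z_i)\succeq-\xi I. \tag{4}$$

3. Probe every $y_j$ and every $z_i$. Return a queried point outside $A$ within distance $\epsilon$ of $x$, if there is one.

Free descent gives Theorem 3.1, and anchored descent gives Theorems 3.2 and 3.3. The latter has the penalized form used by Carlini and Wagner (2017), with $T$ as the loss.

**The attack on a model.** For each integer $-K\le k<K$, let
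$$A_k=\{y\in B(3M):u_q(y)\le k\},$$
and run EXIT$(A_k,x)$ independently $K$ times. Also draw one point $Y_0$ uniformly from $x+B(\epsilon)$. Among $Y_0$ and all returned points, output one of lowest likelihood.

## 5 Conclusion

For bounded data and $\ell_2$ perturbations that lower the likelihood, the trade-off between robustness and accuracy is not an artifact of linear models or of unbounded adversaries. Up to a logarithmic term, one black-box algorithm enforces at least four fifths of the optimal price on every model.

The polynomial in our running time is large, and we do not propose the attack as a practical tool. Its queries may lie far from the input, and its output is not clipped to a pixel range. We also do not claim that $\tilde q$ can be evaluated efficiently. We leave open whether $4/5$ can be replaced by $1$, and whether similar theorems hold for $\ell_\infty$ perturbations.

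## A Appendix

In all lemmas, $A\subseteq B(3M)$ is a Borel set, $T$ is its survival time, and $F$ is the failure set defined in Theorem 3.2.

### A.1 Survival time and running time

**Lemma A.1.**

1. *For every starting point, $s\le T\le\bar T$ and $\mathbb E[(sN)^2\mid W_s]\le2\bar T^2$.*
2. *$T$ is smooth, and its derivatives of orders one to three have operator norm at most $\Lambda$. Moreover,*
$$\nabla T=\mathbb E[NW_s],\qquad\nabla^2T=\mathbb E[N(W_sW_s^{\top}/s-I)].$$
3. *$\Delta T\ge-2$ everywhere, and $\Delta T\le-2(1-\eta)$ at safe points.*
4. *The set of safe points has volume at most $2\,\mathrm{vol}(A)$.*

**Proof:** Define $T_0$ like $T$, but with $\tau_0=0$. Then $T=T_0*\gamma_s$.

(1) Consider a block of $J_0=200M^2/s$ consecutive gaps. By Chebyshev's inequality, their sum is at least $100M^2$ with probability at least $3/4$. In that case, wherever the block starts, the first coordinate ends in $[-3M,3M]$ with probability at most $6M/\sqrt{200\pi M^2}<1/4$. So the walk survives each block with probability at most $1/2$, and $\Pr(N>jJ_0\mid W_s)\le2^{-j}$. This gives both upper bounds, and also $T_0\le\bar T$. The lower bound holds because $N\ge1$.

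(2) Differentiating the kernel in $T_0*\gamma_s$ gives the two formulas. A $j$-th derivative of $\gamma_s$ along unit vectors has $L^1$ norm at most $\sqrt{j!}\,s^{-j/2}$, which gives the bound $\Lambda$.

(3) Let $\mathcal Rf=\int_0^\infty(f*\gamma_t)\,s^{-1}e^{-t/s}dt$. For smooth bounded $f$ with bounded derivatives, integration by parts in $t$ gives $\mathcal Rf-\frac s2\Delta\mathcal Rf=f$.

Conditioning on the first gap gives $T_0=s+\mathcal R(\mathbf 1_AT_0)$. Hence $T=s+\mathcal Rf$ with $f=(\mathbf 1_AT_0)*\gamma_s$, and
$$\tfrac12\Delta T=\frac{T-s-f}{s}=-1+\frac1s\,(\mathbf 1_{A^c}T_0)*\gamma_s.$$
At a point $y$, the last term lies between $0$ and $(\bar T/s)\Pr(y+W_s\notin A)$.

(4) The function $\mathbf 1_A*\gamma_s$ has integral $\mathrm{vol}(A)$ and is at least $1/2$ at safe points. ∎

Call a run of EXIT *good* if the following hold:

- every derivative estimate has error at most $\kappa$;
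- every local search delivers its point $z_i$;
- every probe of an unsafe point finds a point outside $A$ within distance $\eta$ of it.

We will repeatedly use the following consequence.

> $(*)$ In a good run that fails, every $y_j$ and every $z_i$ within distance $\epsilon-\eta$ of $x$ is safe.

**Lemma A.2.** *EXIT can be implemented with polynomially many queries and operations so that, for every $A$ and $x$, its run is good with probability at least $3/4$.*

**Proof:** *Estimates.* The estimators in Lemma A.1(2) have polynomial variance and polynomial expected cost. Average polynomially many copies, and return zero if a polynomial time budget is exceeded. By the Chebyshev and Markov inequalities, the error is at most $\kappa$ except with any prescribed inverse polynomial probability.

*Probes.* We have $\Pr(\|W_s\|>\eta)\le3n^2s^2/\eta^4\le\eta s/(2\bar T)$, by the choice of $s$. So at an unsafe point, each sample succeeds with probability at least $\eta s/(2\bar T)$. Polynomially many samples make the failure probability as small as needed.

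*Local search.* This part is standard (cf. Nesterov and Polyak, 2006). The second and third derivatives of $f_i$ have norm at most $2n\Lambda$. Put $\lambda=\xi/(8n\Lambda)$. Accurate estimates for $T$ give estimates $\hat g,\hat H$ of $\nabla f_i,\nabla^2f_i$ with error at most $n\kappa\le\xi\lambda/48$. Repeat the following:

- If $\|\hat g\|>\xi/2$, move a distance $\lambda$ in the direction $-\hat g$.
- Otherwise, if some unit vector $v$ has $v^\top\hat Hv<-\xi/2$, choose its sign so that $\langle\hat g,v\rangle\le0$ and move by $\lambda v$.
- Otherwise stop. Then (4) holds.

By Taylor's formula, the first kind of move lowers $f_i$ by at least $(\frac38-\frac18)\xi\lambda$. The second lowers it by at least $(\frac3{16}-\frac1{48}-\frac1{24})\xi\lambda^2=\xi\lambda^2/8$.

We have $f_i\ge0$, and by induction $f_i(z_{i-1})\le ni\eta\bar T/2\le n\bar T$. So with accurate estimates, each search stops within a polynomial number of moves. We cut it off after that number.

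The run thus makes polynomially many estimates and probes, and a union bound completes the proof. ∎

In particular, for every $x\in F$, the run is good and fails with probability at least $1/4$.

### A.2 Proof of Theorem 3.1

We prove two complementary lemmas. Failure points with a small survival time are rare, and points with a large survival time are robust after blurring.

**Lemma A.3.** *For every $t\ge t_*$,*
$$\mathrm{vol}\{x\in F:T(x)\le t\}\le60\,\mathrm{vol}(A)\,e^{-2\epsilon^2/t}.$$

**Proof:** Since $\alpha J=M^2/t_*$ does not depend on $\alpha$, we may assume that $6nJ\alpha^2\Lambda^3\le\eta$. We may also assume that $\kappa\le\alpha/(nJ)$.

*The path is short.* In a good run, the step $d_j=y_{j+1}-y_j$ equals $-\alpha(\nabla T(y_j)+e_j)$ with $\|e_j\|\le2\alpha$. Thus $\|d_j\|\le2\alpha\Lambda$, and
$$T(y_{j+1})-T(y_j)\le-\frac{\|d_j\|^2}{\alpha}+\|e_j\|\|d_j\|+\frac\Lambda2\|d_j\|^2\le-\frac{\|d_j\|^2}{\alpha}+6\alpha^2\Lambda^3.$$
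Summing, and using $T\ge0$ and the Cauchy–Schwarz inequality, we get
$$\|y_j-x\|^2\le j\sum_{i<j}\|d_i\|^2\le\alpha j\,(T(x)+\eta). \tag{5}$$

*The path expands volume.* Since $\alpha\Lambda\le1/2$, the map $\Phi(y)=y-\alpha\nabla T(y)$ is a diffeomorphism. The inequality $\log(1+v)\ge v-v^2$ for $|v|\le1/2$ shows that, at safe points,
$$\log\det\nabla\Phi\ge-\alpha\Delta T-n\alpha^2\Lambda^2\ge2\alpha(1-2\eta).$$

Let $\mathcal E_j$ be the event that $y_0,\dots,y_{j-1}$ are safe and $\hat g_0,\dots,\hat g_{j-1}$ have error at most $\kappa$. Define the measure
$$\mu_j(D)=\int_{B(M)}\Pr\nolimits_x(\mathcal E_j,\ y_j\in D)\,dx.$$
Then $\mu_0$ has density at most one.

Given the past and an accurate $\hat g_j$, the point $y_{j+1}$ is uniform on a ball of radius $\alpha^2$. That ball lies inside the ball of radius $\alpha^2(1+\frac1{nJ})$ about $\Phi(y_j)$. So the law of $y_{j+1}$ is at most $e^{1/J}$ times the uniform law on the larger ball.

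Consequently, $\mu_{j+1}$ is at most $e^{1/J}$ times the measure obtained by restricting $\mu_j$ to safe points, pushing it forward by $\Phi$, and convolving with a fixed probability measure. Convolution does not increase the supremum of a density. By induction, $\mu_j$ has density at most $e\cdot e^{-2\alpha j(1-2\eta)}$ for all $j\le J$.

*Conclusion.* Take
$$j=\Big\lfloor\frac{(\epsilon-\eta)^2}{\alpha(t+\eta)}\Big\rfloor\le J.$$
Let $x\in F$ with $T(x)\le t$. With probability at least $1/4$, the run is good and fails. Then $y_0,\dots,y_j$ are all safe, by (5) and $(*)$. Lemma A.1(4) now gives
$$\tfrac14\,\mathrm{vol}\{x\in F:T(x)\le t\}\le\mu_j(\text{safe points})\le2e\,\mathrm{vol}(A)\,e^{-2\alpha j(1-2\eta)}.$$
Since $\epsilon\le M$ and $t\ge t_*$, the choice of $\eta$ and $\alpha$ gives $2\alpha j(1-2\eta)\ge2\epsilon^2/t-1$. Finally, $8e^2<60$. ∎

**Lemma A.4.** *If $T(x)\ge t_*$ and $\|\delta\|\le2M$, then*
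$$\int_0^\infty\Pr(x+\delta+W_t\in A)\,\frac{dt}{(1+t)^2}\ \ge\ Q^{-C}\exp\Big(-\frac{\|\delta\|^2}{2T(x)}\Big).$$

**Proof:** Start the walk at $x$. Put $\sigma=\tau_{N-1}$ if $N\ge2$, and $\sigma=0$ otherwise. Thus $x+W_\sigma\in A$ whenever $\sigma>0$.

*Moments of $\sigma$.* Since $N$ is a stopping time, Wald's identities give
$$\mathbb E\tau_N=s+T(x),\qquad\mathbb EW_{\tau_N}=0,\qquad\mathbb E(\tau_N-s-sN)^2=sT(x).$$
Bounding the last increment by the sum over all $i\le N$, they also give
$$\mathbb E(\tau_N-\tau_{N-1})^2\le2s\bar T,\qquad\mathbb E\|W_{\tau_N}-W_{\tau_{N-1}}\|^4\le6n^2s\bar T.$$
In addition, $0\le\tau_{N-1}-\sigma\le s$ and $\|W_{\tau_{N-1}}-W_\sigma\|\le\|W_s\|$. By Lemma A.1(1) and the choice of $s$, it follows that
$$m:=\mathbb E\sigma\ge T(x)-\eta,\qquad\|\mathbb EW_\sigma\|\le\eta,\qquad\mathbb E\sigma^2\le12\bar T^2. \tag{6}$$

*Change of measure.* Let $Z_t=(\langle\delta,W_t\rangle-\|\delta\|^2/2)/t$. Comparing two Gaussian densities shows that
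$$\Pr(x+\delta+W_t\in A)=\mathbb E[\mathbf 1_A(x+W_t)e^{Z_t}].$$
The times $(\tau_i)_{i\ge1}$ form a Poisson process of rate $1/s$ on $(s,\infty)$, independent of $W$. So the integral in the lemma is at least
$$s\,\mathbb E\sum_{i\ge1}\frac{\mathbf 1_A(x+W_{\tau_i})\,e^{Z_{\tau_i}}}{(1+\tau_i)^2}\ \ge\ s\,\mathbb E\Big[\frac{e^{Z_\sigma}}{(1+\sigma)^2};\ \sigma>0\Big]\ \ge\ sm\,\mathbb E^*\Big[\frac{e^{Z_\sigma}}{(1+\sigma)^3}\Big].$$
Here $\mathbb E^*$ is expectation under the probability measure with density $\sigma/m$.

By (6) and the choice of $\eta$, we have $m\ge t_*/2$ and
$$\mathbb E^*Z_\sigma=\frac{\langle\delta,\mathbb EW_\sigma\rangle-\frac12\|\delta\|^2\Pr(\sigma>0)}{m}\ge-\frac{2M\eta+\|\delta\|^2/2}{T(x)-\eta}\ge-\frac{\|\delta\|^2}{2T(x)}-1.$$
Also, $\mathbb E^*\log(1+\sigma)\le\log(1+\mathbb E\sigma^2/m)=O(\log Q)$. Jensen's inequality for the exponential, under $\mathbb E^*$, completes the proof. ∎

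**Proof of the theorem:** The bound on queries and operations follows from Lemma A.2.

Since $q$ integrates to one, $\mathrm{vol}\{u_q\le v\}\le e^v$ for every real $v$. In particular, $\mathrm{vol}(A_k)\le e^k$. The bounds $(2/\sqrt n)^n\le\omega\le2^n$ show that
$$e^K\ge2\,\mathrm{vol}\,B(3M),\qquad e^{-K}\le\mathrm{vol}\,B(\epsilon). \tag{7}$$

Let $F_k$ and $T_k$ be the failure set and survival time of $A_k$. For $x\in B(M)$, let $k(x)$ be the least $k\in\{-K,\dots,K-1\}$ with $x\in F_k$. Let $t(x)$ be the least element of the grid
$$\{t_*+j\eta:\ j=0,1,\dots,\bar T/\eta\}$$
that is at least $T_{k(x)}(x)$. If $x$ lies in no $F_k$, put $k(x)=K$ and $t(x)=\infty$.

*Step 1: the attack reaches level $k(x)$.* If $k(x)>-K$, then $x\notin F_{k(x)-1}$. So, with probability at least $1-2^{-K}$, some run returns a point outside $A_{k(x)-1}$. That point lies in $B(2M)$, so its NLL exceeds $k(x)-1$. For every $x$, including those with $k(x)=-K$, we obtain
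$$\mathbb E\max\{u_q(Y),-K\}\ge k(x)-1-2K\,2^{-K}\ge k(x)-2.$$
By (7), $\Pr(u_q(Y_0)\le-K-v)\le e^{-v}$ for $v\ge0$. Since $u_q(Y)\ge u_q(Y_0)$, removing the truncation at $-K$ lowers the expectation by at most one. Therefore
$$L_{\rm att}(q)\ge\mathbb E\,k(X)-3. \tag{8}$$

*Step 2: an upper bound on the entropy.* The pair $(k(x),t(x))$ takes polynomially many values. By Lemma A.3, the function $\exp(-k(x)+2\epsilon^2/t(x))$ has integral at most $60$ over the set where the pair takes any one value. For the value $(K,\infty)$, the same bound follows from (7).

So this function has at most polynomial integral over $B(M)$. Normalize it to a density $g$. Gibbs' inequality $h(P)\le-\mathbb E\log g(X)$ gives
$$h(P)\le\mathbb E\Big[k(X)-\frac{2\epsilon^2}{t(X)}\Big]+O(\log Q). \tag{9}$$

*Step 3: robustness of the blurred model.* We claim that, for all $x\in B(M)$ and $\|\delta\|\le r$,
$$u_{\tilde q}(x+\delta)\le k(x)+\frac{r^2}{2t(x)}+O(\log Q). \tag{10}$$

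Since $x+\delta\in B(3M)$, the uniform part of $\tilde q$ and (7) give $u_{\tilde q}(x+\delta)\le K$. This proves (10) when $k(x)=K$. It also proves (10) when $t(x)=t_*$, because $r^2/(2t_*)\ge2K$.

In the remaining case, write $k=k(x)$ and $t=t(x)$. Then $T_k(x)>t-\eta\ge t_*$, so $r^2/(2T_k(x))\le r^2/(2t)+1$ by the choice of $\eta$. Since $q\ge e^{-k}\mathbf 1_{A_k}$, Lemma A.4 gives (10).

*Step 4: eliminating the survival time.* Let $w=4\epsilon^2/(4\epsilon^2+r^2)$, so that $wr^2/2=2(1-w)\epsilon^2$. In (10), take the supremum over $\delta$ and the expectation over $X$. Add $w$ times the result to $1-w$ times (9). The terms containing $t(X)$ cancel, leaving
$$w\,L^r_{\rm adv}(\tilde q)+(1-w)\,h(P)\le\mathbb E\,k(X)+O(\log Q).$$
Together with (8), this proves (1).

Since $L^r_{\rm adv}(\tilde q)-h(P)\ge G(r)$, the choices $r=\epsilon$ and $r=2\epsilon$ give the lower bound in (2). The upper bound follows from $L_{\rm att}\le L^\epsilon_{\rm adv}$. ∎

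### A.3 Proof of Theorem 3.2

Put $R=(\bar T/s)^{1/n}\,\mathrm{rad}(A)$, and write $v_+=\max\{v,0\}$.

**Lemma A.5.** *For every $\ell\ge2s$,*
$$\mathrm{rad}(\{T>\ell\})^2\le\big(R^2-n(\ell-2s)\big)_+.$$

**Proof:** Conditioning on the position at time $\tau_1$ gives
$$0\le T(y)-s\le\bar T\,\Pr(y+W_{\tau_1}\in A).$$
The right side tends to zero at infinity and has integral $\bar T\,\mathrm{vol}(A)$. So the sets $\{T>\ell\}$ are bounded, and their volume radii $\varrho(\ell)$ satisfy $\varrho(2s)\le R$ by Markov's inequality.

Let $V=\omega\varrho^n$. By Sard's theorem, almost every $\ell>2s$ is a regular value of $T$. For almost every such $\ell$ with $V(\ell)>0$,
$$(n\omega\varrho^{n-1})^2\le\mathrm{area}(\{T=\ell\})^2\le\int_{T=\ell}\|\nabla T\|\int_{T=\ell}\frac1{\|\nabla T\|}\le2V\cdot(-V').$$
The first step is the isoperimetric inequality, and the second is Cauchy–Schwarz. The third uses the divergence theorem with $\Delta T\ge-2$, and the coarea formula.

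This simplifies to $(\varrho^2)'\le-n$. Since $\varrho^2$ is nonincreasing, integrating proves the lemma. ∎

Put $\beta_i=1+4\eta-i\eta$.

**Lemma A.6.** *Fix $0\le i\le2/\eta$ and a real number $\ell$. Let $E$ be the set of $x$ for which some safe point $z$ with $T(z)>\ell$ satisfies (4) in place of $z_i$. If $\beta_i\le0$, then $E$ is empty. Otherwise, $E$ is contained in a Borel set of volume at most*
$$e^2\beta_i^n\,\mathrm{vol}\{T>\ell-\eta\}.$$

**Proof:** Let $\Psi(z)=z+\frac12ni\eta\nabla T(z)$. Then $\nabla f_i=\Psi-x$, and $\Psi$ does not depend on $x$.

Take $x\in E$ with a corresponding point $z$. Put $H=\nabla\Psi(z)$ and $\bar H=H+2\eta I$. Since $H\succeq-\xi I\succeq-\eta I$, we have $\bar H\succeq\eta I$ and $\|H\bar H^{-1}\|\le1$. Since $z$ is safe, Lemma A.1(3) gives
$$\tfrac1n\operatorname{tr}\bar H\le1-i\eta(1-\eta)+2\eta\le\beta_i.$$
Thus $\beta_i>0$, and $\det\bar H\le\beta_i^n$ by the arithmetic–geometric mean inequality.

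Let $b=n\xi$. The ellipsoid $z+\bar H^{-1}B(b)$ has volume at least $\omega b^n\beta_i^{-n}$. Each of its points $z'$ has $\|z'-z\|\le b/\eta$. Hence $T(z')>\ell-\Lambda b/\eta\ge\ell-\eta$, and Taylor's formula gives
$$\|\Psi(z')-x\|\le\xi+b+n\Lambda(b/\eta)^2=b(1+2/n).$$

So the function
$$\varphi(x)=\mathrm{vol}\{z':T(z')>\ell-\eta,\ \|\Psi(z')-x\|\le b(1+2/n)\}$$
is at least $\omega b^n\beta_i^{-n}$ on $E$. By Fubini's theorem,
$$\int\varphi=\omega b^n(1+2/n)^n\,\mathrm{vol}\{T>\ell-\eta\}.$$
Markov's inequality and $(1+2/n)^n\le e^2$ complete the proof. ∎

**Proof of the theorem:** Let $\epsilon'=(1-\frac1{2n})\epsilon$. We claim that
$$\mathrm{vol}(F)\le(2e^2/\eta)\,\omega\rho^n\qquad\text{whenever }\rho>0\text{ and }\rho\ge R-\epsilon'. \tag{11}$$
If $R\ge2M$, then $\rho\ge M$ and the claim is trivial. So assume $R<2M$.

There are $1/\eta+4\le2/\eta$ indices $i\ge0$ with $\beta_i>0$. For these, define
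$$\ell_i=\frac1n\Big(R^2-\frac{\rho^2}{\beta_i^2}\Big)_++3\eta,$$
and let $E_i$ be the set in Lemma A.6 with $\ell=\ell_i$. Since $s\le\eta$, Lemma A.5 gives $\mathrm{rad}(\{T>\ell_i-\eta\})\le\rho/\beta_i$. So $E_i$ lies in a set of volume at most $e^2\omega\rho^n$. To prove (11), it suffices to show that these sets cover $F$.

Suppose that $x\in F$ lies in no $E_i$, and fix a good run from $x$ that fails. Every $z_i$, including $z_0=x$, satisfies (4). By Lemma A.6 with $\ell=0$, the point $z_i$ can be safe only if $\beta_i>0$. In particular, $z_{2/\eta}$ is unsafe.

Let $j$ be the first index for which $z_j$ is unsafe. Then $\|z_j-x\|>\epsilon-\eta$, by $(*)$. For $i<j$, the point $z_i$ is safe and $x\notin E_i$, so $T(z_i)\le\ell_i$. Summing the inequalities $f_i(z_i)\le f_i(z_{i-1})$, and then summing by parts, gives
$$\|z_j-x\|^2\le n\eta\sum_{i=1}^ji\,\big(T(z_{i-1})-T(z_i)\big)\le n\eta\sum_{i<j}T(z_i)\le n\eta\sum_{i:\,\beta_i>0}\ell_i.$$

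The positive $\beta_i$ are $\eta,2\eta,\dots,1+4\eta$, and $(R^2-\rho^2/\beta^2)_+$ is nondecreasing in $\beta$. We compare the terms with $\beta_i<1$ to an integral, and bound this function by $R^2$ in the other five. This yields
$$(\epsilon-\eta)^2\le\int_0^1\Big(R^2-\frac{\rho^2}{\beta^2}\Big)_+d\beta+5\eta R^2+6n\eta.$$

The integral equals $(R-\rho)_+^2$, which is at most $\epsilon'^2$. But $R<2M$ and $\epsilon^2-\epsilon'^2\ge1/(2nM^2)$, so this inequality contradicts the choice of $\eta$. This proves (11).

If $R\le\epsilon'$, letting $\rho\to0$ in (11) gives $\mathrm{vol}(F)=0$. Otherwise, take $\rho=R-\epsilon'$. Since $\epsilon\le e^{1/n}\epsilon'$, we obtain
$$\mathrm{rad}(F)+\epsilon\le(2e^2/\eta)^{1/n}R=\Big(\frac{2e^2\bar T}{\eta s}\Big)^{1/n}\mathrm{rad}(A)\le Q^{C/n}\,\mathrm{rad}(A).\qquad∎$$

### A.4 Proof of Theorem 3.3

We use the notation of Section A.2. Let $D_k=\{x\in B(M):k(x)=k\}$ and $v_k=\log\mathrm{vol}(D_k)$. Since $P$ has a density, we may ignore the sets $D_k$ of volume zero. Define
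$$\psi(v)=n\log\big(e^{v/n}+\epsilon\,\omega^{1/n}\big),$$
so that $\psi(v_k)=\log\big(\omega(\mathrm{rad}(D_k)+\epsilon)^n\big)$.

For $k<K$, we have $D_k\subseteq F_k$ and $\mathrm{vol}(A_k)\le e^k$. Theorem 3.2 therefore gives
$$\psi(v_k)\le k+C\log Q.$$
For $k=K$, the same bound follows from (7) and $\mathrm{rad}(D_K)+\epsilon\le2M$.

Apply Gibbs' inequality to the equal mixture of the uniform densities on the sets $D_k$. This gives
$$h(P)\le\mathbb E\,v_{k(X)}+\log(2K+1).$$

The function $\psi$ is convex, increasing and $1$-Lipschitz. By (8) and Jensen's inequality,
$$L_{\rm att}(q)\ge\mathbb E\,\psi(v_{k(X)})-O(\log Q)\ge\psi\big(\mathbb E\,v_{k(X)}\big)-O(\log Q)\ge\psi(h(P))-O(\log Q).\qquad∎$$
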